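# Randomized Search Finds an ε-Eigenvalue of a Bracketed Nonlinear Eigenvalue Problem from O(log(1/ε)) Smallest Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a holomorphic, Lipschitz, matrix- or operator-valued function on a bounded open set. Suppose that $\sigma_{\min}(T)$ at a known point is at most half of a known positive lower bound for its boundary values. We call such data a bracket. We give a randomized method that uses only values of $\sigma_{\min}(T)$ and finds a point with $\sigma_{\min}(T(\lambda))\le\varepsilon$ after an expected $O(\log(1/\varepsilon))$ evaluations. After scaling, the constant is absolute: it does not depend on dimension, gaps, multiplicities or conditioning. A bracket is always available for standard eigenvalue problems and for matrix polynomials with invertible leading coefficient. For matrix functions of unrestricted size on a disc, we show that the logarithmic count is necessary at every finite accuracy of the values. The complexity becomes $\Theta(\varepsilon^{-1})$ if the values are known only up to a fixed factor, and $\Theta(\varepsilon^{-2})$ without a bracket.

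**AMS subject classifications:** 65F15, 65H17, 65Y20, 31A05

**Key words:** Nonlinear eigenvalue problem, smallest singular value, global convergence, subharmonic function, lower bound.

## 1. Introduction

We study the nonlinear eigenvalue problem (NEP)

$$T(\lambda)x=0, \tag{1.1}$$

where $T$ is a holomorphic $n\times n$ matrix-valued function. Many methods replace (1.1) by a scalar equation, for example for the determinant or for the last diagonal entry of a triangular factor [15]. The equation considered here is

$$\sigma(\lambda):=\sigma_{\min}(T(\lambda))=0. \tag{1.2}$$

We call $\lambda$ an *$\varepsilon$-eigenvalue* if $\sigma(\lambda)\le\varepsilon$. Equivalently, $\lambda$ is an eigenvalue of $T+E$ for a constant matrix $E$ with $\|E\|\le\varepsilon$.

Guo, Lin and Wang [11] applied Newton's method to (1.2). For linear problems, O'Leary and Stewart [16] proved local quadratic convergence of the same iteration. Chen and Dai [5] replaced the singular value decomposition by inverse iteration and studied convergence near a simple eigenvalue. Local results for other Newton-like methods at multiple eigenvalues are given in [17].

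Much less is known without a good initial approximation. Since $-\log\sigma$ is subharmonic off the spectrum, $\sigma$ has no positive strict local minimum — cf. [10, 14]. Koutis [14] proposed minimizing $\sigma$ for this reason, and noted that the local theory does not explain the global convergence he observed. General optimization bounds do not explain it either: finding an $\varepsilon$-stationary point of a smooth function in the plane requires $\varepsilon^{-1/2}$ evaluations, up to logarithms [4, 18].

Among methods with global guarantees, those of Colbrook and Drysdale [6] compute nonlinear spectra from smallest singular values on grids. The singular value search in [19] treats linear problems, at a cost that depends on the eigenvector condition number. Banks, Garza-Vargas and Srivastava [1] use shifted linear solves for the standard problem, with a count that depends logarithmically on the dimension and on that condition number.

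We determine how many values of $\sigma$ are needed. The assumptions are as follows, where $\mathbb D$ is the open unit disc.

**(A1)** $\Omega\subset\mathbb D$ is open, $T$ is holomorphic in $\Omega$, and $\|T(\lambda)-T(\mu)\|\le|\lambda-\mu|$ on $\overline\Omega$.

**(A2)** A point $\lambda_0\in\Omega$ and a number $m>0$ are given such that $\sigma\ge m$ on $\partial\Omega$ and $\sigma(\lambda_0)\le m/2$.

For a Lipschitz holomorphic function on a bounded open set, (A1) is a normalization. Assumption (A2), the *bracket*, plays the role of the sign change in bisection.

Our main result, Theorem 3.1, is that under (A1)–(A2) an expected $C\log(1/\varepsilon)$ values of $\sigma$ suffice, with an absolute constant $C$. It also holds when $T$ takes values in the bounded operators on a complex Banach space. In that case $\sigma=\|T^{-1}\|^{-1}$, with $\sigma=0$ on the spectrum.

Together with Section 4, this gives the following worst-case counts as $\varepsilon\to0$. They refer to randomized methods with success probability $2/3$ and to matrix functions of unrestricted size satisfying (A1) on $\Omega=\mathbb D$.

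| Information | Evaluations |
|---|---|
| Bracket; values with relative error $\tau$, where $0<\tau\le\varepsilon^{C}$ | $\Theta(\log(1/\varepsilon))$ |
| Bracket; values correct up to a fixed factor greater than one | $\Theta(\varepsilon^{-1})$ |
| Exact values; only the existence of an eigenvalue is known | $\Theta(\varepsilon^{-2})$ |

To our knowledge, no logarithmic bound of this kind has been published for general holomorphic problems. The constant $C$ is very large and comes partly from a compactness argument, so the result concerns complexity and is not a practical solver.

The proof uses several known devices: random $\varepsilon$-nets [3, 12], relaxed limits [2], a growth argument of Domar's type [7], a weighted choice of maxima in the spirit of Ekeland [8], and backtracking as in noisy binary search [9].

Section 2 describes the method and Section 3 proves its convergence. Section 4 contains the examples that give the lower bounds, and Section 5 concludes.

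## 2. Randomized Search Method for NEP

Write $|z|_\infty=\max(|\operatorname{Re}z|,|\operatorname{Im}z|)$ and $Q(c,r)=\{z:|z-c|_\infty\le r\}$. For $Q=Q(c,r)$, put $tQ=Q(c,tr)$. The area of a set $E$ is $|E|$, and $s^+=\max(s,0)$.

By (A1), $\sigma$ is 1-Lipschitz. By (A2) and the maximum principle for $T^{-1}$, it has a zero in $\Omega$. Hence $m\le1$. Define

$$\varphi=\big(\log(m/\sigma)\big)^+\ \text{ in }\Omega,\qquad \varphi=0\ \text{ outside }\Omega .$$

Then $\varphi:\mathbb C\to[0,\infty]$ is continuous, it is subharmonic on the open set where it is finite, and $\varphi(\lambda_0)\ge\log2$. An evaluation of $\varphi$ costs at most one evaluation of $\sigma$.

The method has four absolute parameters. The integer $R$ and the number $\delta$ come from Lemma 3.2. A large integer $M$ is chosen after them, and $N$ is chosen last. The *cells* of a square are the $R^2$ congruent squares into which it divides.

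**Batches.** A *batch* in a square $W$ consists of $N$ independent uniform points of $W$, at which $\varphi$ is evaluated. It is *good* if it meets every set

$$\{z\in W':\varphi(z)>q(z)\} \tag{2.1}$$

of area at least $M^{-11}|W|$. Here $W'\subset W$ is a square with sides parallel to the axes, and $q$ is a real polynomial of degree at most two in $\operatorname{Re}z,\operatorname{Im}z$. For any fixed $\varphi$, these sets have Vapnik–Chervonenkis dimension bounded by an absolute constant. By the $\varepsilon$-net theorem [3, 12], we can choose $N=N(M)$ so that a batch is good with probability at least $1-1/M$.

**Peaks.** Let $Z$ be finite and let $w$ be a real function on $Z\cup\{y\}$. We call $y$ a *$\delta$-peak over $Z$* if $y\in Q(0,2)$, $w(y)\ge-1/\delta$, and

$$w(z)\le w(y)+p(z-y)-\delta|z-y|^2\qquad\text{for all } z\in Z\cap Q(y,\delta) \tag{2.2}$$

for some $p(z)=\operatorname{Re}(\alpha z+\beta z^2)$ with $|\alpha|_\infty,|\beta|_\infty\le1/\delta$. Thus a strictly superharmonic quadratic touches the data from above at $y$. Testing this is a linear program in four real unknowns.

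**Frames.** The method keeps a stack of frames $(Q,h,a,y)$. Here $Q$ is a square, the *ceiling* $h$ is a harmonic polynomial of degree at most two, the *amplitude* $a$ is positive, and $y\in4Q$ is an evaluated point. There are two kinds of frame.

- A *witness frame* satisfies $y\in3Q$ and $\varphi(y)=h(y)+a$.
- A *descent frame* also holds a finite set $Z\subset4Q$ of evaluated points, an *anchor* $x\in Q$, a *budget* $b$, and a count of *strikes*, initially zero. It satisfies
$$\max_Z(\varphi-h)=0,\qquad \max_{Z\cap Q}(\varphi-h)\ge-a, \tag{2.3}$$
and $y\in Z$ is a point where the first maximum is attained.

When working in a frame, we translate and dilate so that $Q=Q(0,1)$, and we write $w=(\varphi-h)/a$.

Whenever the stack is empty, including at the start, we push the witness frame $(Q(0,M^3),0,\varphi(y),y)$, where $y$ is the evaluated point with the largest value of $\varphi$. Initially $y=\lambda_0$.

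To *close* the top frame, we remove it and offer its point $y'$ to the frame $(Q,h,a,y)$ below, if there is one. If $d:=\varphi(y')-h(y')\ge Ma$, that frame is replaced by the witness frame $(Q,h,d,y')$. Otherwise it receives a strike.

**Algorithm 2.1.** Until an $\varepsilon$-eigenvalue has been evaluated, execute the step that fits the top frame.

1. *Witness frame.* Draw a batch $Y$ in $4Q$. Let $y'$ maximize $w(z)\exp(-2M|z-y|_\infty)$ over $Y\cup\{y\}$.
   - 1.1. If $w(y')\ge e^M$, replace $(a,y)$ by $(aw(y'),y')$ and close the frame.
   - 1.2. Otherwise put $Q'=Q(y',1/(16M^2))$ and evaluate $\varphi$ at a uniform point $x\in Q'$. If $w(x)>0$, record a *failure* and close the frame. If $w(x)\le0$, replace the frame by the descent frame with square $Q'$, anchor $x$, and
   $$Z'=(Y\cup\{y\})\cap4Q',\quad h'=h+a\max_{Z'}w,\quad a'=aw(y')/M,\quad b'=\sqrt M\,a'.$$
2. *Descent frame with fewer than two strikes.* Let $P$ be the cell of $Q$ containing $x$. Draw a batch $Y$ in $4P$.
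   - 2.1. If some $y'\in Z\cup Y$ is a $\delta$-peak over $Z$, with polynomial $p$, push the witness frame with point $y'$ and
   $$Q'=Q(y',\delta/4),\quad a'=\delta^3M^{-5}a,\quad h'=h+a\big(w(y')+p(\cdot-y')\big)-a'.$$
   - 2.2. Otherwise let $z_P$ maximize $w$ on $Z\cap P$, and put
   $$Z'=Y\cup\{z_P\},\quad h'=h+a\max_{Z'}w,\quad a'=a\Big(\max_{Z'}w-w(z_P)+\tfrac1{64}\Big).$$
   If $a'\le b/4$, push the descent frame with these data, square $P$, anchor $x$ and budget $b/4$. If $a'>b/4$, record a *failure* and give the top frame a strike.
3. *Descent frame with two strikes.* Close the frame.

Lemma 3.2 will show that $Z\cap P$ is nonempty in Step 2.2. Each step uses at most $N+1$ evaluations and a bounded number of further real operations.

The idea is that a ceiling lies above $\varphi$ on almost all of its square, while a witness lies above the ceiling. A subharmonic function can sustain this through many nested squares only by growing very fast outwards, which is impossible near a point with $\sigma>\varepsilon$.

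The difficulty is to produce the next witness. The high values of $\varphi$ may be scattered so finely that the samples show no peak. In that case the method shrinks its square about a random low point, the anchor. While no peak appears, the oscillation of the sample maxima contracts in expectation, so the maxima usually stay well above the value at the anchor. By continuity, this cannot go on indefinitely.

## 3. Global Convergence of the Search Method

Throughout, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. Until $M$ is fixed, $C$ denotes absolute constants that do not depend on $M$, and $M$ is assumed to be sufficiently large.

Let $G$ be the interior of $Q(0,2)$. Let $\mathcal S$ be the set of subharmonic functions $v\le0$ in $G$ with $\sup_{Q(0,1)}v\ge-3$.

**Lemma 3.1.** *We have $\int_{Q(0,1)}|v|\le C$ for $v\in\mathcal S$. Moreover, there is an integer $R\ge10$ such that*

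$$\frac1{R^2}\sum_P\Big(\max_{5P}v-\frac1{|P|}\int_Pv\Big)\le\frac1{64}\qquad(v\in\mathcal S),$$

*where $P$ runs over the cells of $Q(0,1)$.*

*Proof.* A sequence of subharmonic functions on a domain that is uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [13, Theorem 4.1.9]. Hence $\mathcal S$ is relatively compact in $L^1(Q(0,3/2))$, which gives the first assertion.

Let $v_t(x)$ be the mean of $v$ over the disc of radius $t$ about $x$. By the same compactness, $v_t\to v$ in $L^1(Q(0,1))$ as $t\to0$, uniformly on $\mathcal S$.

If $x\in P$ and $x'\in5P$, then $|x-x'|\le9/R$. Apply the sub-mean inequality on the disc of radius $t+9/R$ about $x'$. Since $v\le0$, it gives $v(x')\le\theta v_t(x)$, where $\theta=t^2/(t+9/R)^2$. The expression in the lemma is therefore at most $\frac14\int_{Q(0,1)}(\theta v_t-v)$. Choose first $t$ small and then $R$ large. □

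For a function $w$ on a finite set $Z$, put

$$\operatorname{osc}_P=\max_{Z\cap5P}w-\max_{Z\cap P}w,$$

where a maximum over the empty set is $-\infty$. The next lemma concerns arbitrary finite data and assumes no subharmonicity.

**Lemma 3.2.** *With $R$ as above, there is $\delta\in(0,1/R)$ with the following property. Let $Z\subset Q(0,4)$ be finite, let $w\le0$ on $Z$, and let $\max_{Z\cap Q(0,1)}w\ge-1$. If no point of $Z$ is a $\delta$-peak over $Z$, then*

$$\max_{Z\cap P}w\ge-1/\delta\ \text{ for every cell }P,\qquad \frac1{R^2}\sum_P\operatorname{osc}_P\le\frac1{32}.$$

*Proof.* Suppose that $(Z_j,w_j)$ are counterexamples for a sequence $\delta_j\to0$. Extend $w_j$ by $-\infty$ outside $Z_j$. Pass to a subsequence along which $\max_Pw_j$ converges in $[-\infty,0]$ for every cell $P$. Define

$$v(z)=\lim_{i\to\infty}\sup\{w_j(z'):j\ge i,\ |z'-z|\le1/i\}.$$

This function is upper semicontinuous and nonpositive. For compact sets $E$ and cells $P$,

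$$\limsup_j\max_Ew_j\le\max_Ev,\qquad \sup_{\operatorname{int}P}v\le\lim_j\max_Pw_j. \tag{3.1}$$

In particular, $\max_{Q(0,1)}v\ge-1$.

We claim that $v$ is subharmonic in $G$. Otherwise there are a closed disc $D\subset G$ and a harmonic polynomial $H$ with $v\le H$ on $\partial D$ and $v>H$ somewhere in $D$. For small $\eta>0$, the function $v-H+3\eta|z|^2$ attains its maximum over $D$ at an interior point $y$. Put

$$\psi=H-3\eta|z|^2+\eta|z-y|^2,$$

so that $v-\psi$ has a strict maximum over $D$ at $y$.

Along a subsequence there are points $z_j\to y$ with $w_j(z_j)\to v(y)$. Let $y_j\in Z_j$ maximize $w_j-\psi$ over $D$. Every limit point of $(y_j)$ maximizes $v-\psi$. Hence $y_j\to y$ and $w_j(y_j)\to v(y)$. For $z\in Z_j\cap D$, Taylor's formula gives

$$w_j(z)-w_j(y_j)\le\psi(z)-\psi(y_j)=p_j(z-y_j)-2\eta|z-y_j|^2+O(|z-y_j|^3),$$

where $p_j(z)=\operatorname{Re}(\alpha_jz+\beta_jz^2)$ has bounded coefficients. For large $j$, the point $y_j$ is therefore a $\delta_j$-peak. This contradiction proves the claim.

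Thus $v\in\mathcal S$. By (3.1) and Lemma 3.1, both conclusions hold for $(Z_j,w_j)$ when $j$ is large, contrary to the choice of these data. □

Fix $R$ and $\delta$, and put $K=1/\delta+4$.

Consider Step 2.2. If some $y'\in Y$ had $w(y')>\max_{Z\cap5P}w+2\delta^3$, it would be a $\delta$-peak with $p=0$, because $Q(y',\delta)\subset5P$. So no such point exists. Since $2\delta^3\le1/64$, we obtain

$$a/64\le a'\le a\big(\operatorname{osc}_P+\tfrac1{32}\big). \tag{3.2}$$

The descent frames that share an anchor form a *descent*. Its first frame, created in Step 1.2, has depth $0$, and each push in Step 2.2 raises the depth by one. Put $\hat h=h$ for a witness frame and $\hat h=h-a$ for a descent frame. In both cases,

$$\varphi(y)=\hat h(y)+a. \tag{3.3}$$

**Lemma 3.3.** *The frames created by the algorithm have the properties stated in Section 2, and every frame below the top is a descent frame. Furthermore:*

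(a) *If $(Q',h',a',y')$ lies directly above $(Q,h,a,y)$, then*
$$4Q'\subset3Q,\qquad \hat h'\ge h-Ka\ \text{ on }4Q',\qquad a'\ge M^{-7}a.$$
*The amplitude of the $j$-th frame from the bottom is at least $M^{-7j}$.*

(b) *A descent frame of depth $j$ satisfies $w(x)\le-\frac12\sqrt M\,4^j$ at its anchor.*

(c) *Every frame satisfies $\hat h\ge0$ on $4Q$. Hence $a\le\varphi(y)$.*

*Proof.* In Step 1.2 we have $\exp(2M|y'-y|_\infty)\le w(y')<e^M$. Thus $|y'-y|_\infty<1/2$ and $4Q'\subset4Q$. The choice of $y'$ also gives

$$w\le e^{1/(2M)}w(y')\le(1+1/M)\,w(y')\quad\text{on }Z'.$$

This proves (2.3) for the new frame. We also have $h'\ge h+Ma'$ and $a'\ge a/M$. The defining properties of the frames pushed in Step 2 are immediate.

(a) For a push, the inclusion is clear. In Step 2.1 we have $w(y')\ge-1/\delta$ and $|p|\le3$ on $Q(0,\delta)$. In Step 2.2 we have $\hat h'=h+a(w(z_P)-1/64)$ with $w(z_P)\ge-1/\delta$. In both cases $\hat h'\ge h-Ka$ on $4Q'$ and $a'\ge M^{-6}a$.

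A frame does not change while another lies above it, but the upper frame can change its kind. A change from witness to descent frame shrinks $4Q'$, raises $\hat h'$, and divides the amplitude by at most $M$. A change in the other direction keeps $Q'$, raises $\hat h'$, and multiplies the amplitude by at least $M$. These changes alternate, so the three relations persist. The inclusion also shows that a point offered on closing lies in $3Q$, as a witness must. The same reasoning bounds the bottom amplitude below by $1/(2M)$, which gives the last assertion of (a).

(b) Let $g$ be the ceiling of the witness frame from which the descent began. Let $h_i,a_i$ be the ceilings and amplitudes along the descent. The budget rule gives $a_i\le\sqrt M\,4^{-i}a_0$. Each $h_i-g$ is constant, so by (a),

$$h_j\ge g+Ma_0-K\sum_{i<j}a_i\ge g+\tfrac12Ma_0. \tag{3.4}$$

Since $\varphi(x)\le g(x)$ and $a_0\ge4^ja_j/\sqrt M$, assertion (b) follows.

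(c) By (3.4), we have $h_j-Ka_j\ge g$. Thus every frame of the descent, and every witness frame pushed on one of them, satisfies $\hat h\ge g$ on its own square $4Q$. Conversion to a witness frame raises $\hat h$, and the initial ceiling is zero. Induction proves the first assertion, and (3.3) gives the second. □

Let $k_t$ be the height of the stack after $t$ steps, and let $F_t$ be the number of failures in these steps. We first show that the stack must grow unless failures are frequent.

**Lemma 3.4.** *If no $\varepsilon$-eigenvalue has been evaluated after $t$ steps, then $t\le10k_t+30F_t+L$.*

*Proof.* Put $\Psi=\log_Ma+10k$, where $a$ is the top amplitude and $k$ is the height.

Suppose that a frame of amplitude $a'$ is closed above one of amplitude $a$. By (3.3) and Lemma 3.3(a),

$$d\ge a'-Ka. \tag{3.5}$$

Whether or not $d\ge Ma$, the new top amplitude is at least $a'/(M+K)\ge a'/M^2$. Closing therefore lowers $\Psi$ by at most $12$. If the stack is emptied and refilled, $\Psi$ does not decrease, by Lemma 3.3(c).

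The steps now change $\Psi$ as follows.

- A push in Step 2 raises it by at least $3$.
- Step 1.1 raises it by at least $M/\log M-12\ge3$.
- The start of a descent lowers it by at most $1$.
- A failure or Step 3 lowers it by at most $12$.

Step 1.1 gives no strike, since there (3.5) yields $d\ge(e^MM^{-7}-K)a\ge Ma$. Thus strikes come only from failures and from Step 3, at most one from each. Every execution of Step 3 uses two strikes, so there are at most $F_t$ such executions.

Two consecutive steps cannot both start a descent. Hence

$$\Psi_t-\Psi_0\ge3\Big(\frac{t-1}2-2F_t\Big)-\frac{t+1}2-24F_t=t-2-30F_t .$$

Finally, $\Psi_0\ge9$, and the top amplitude is at most $L$ by Lemma 3.3(c). □

We next show that the stack cannot grow high unless it contains many exceptional frames. Call a frame *sparse* if

$$|\{z\in4Q:\varphi(z)>h(z)\}|\le2M^{-5}|4Q|.$$

This property depends only on the pair $(Q,h)$. Call a descent frame *calm* if $\varphi$ is finite near $4Q$ and $w\le1$ on $3Q$. Let $B_t$ be the number of nonsparse pairs, and $D_t$ the number of calm frames, created in the first $t$ steps.

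**Lemma 3.5.** *If no $\varepsilon$-eigenvalue has been evaluated after $t$ steps, then*

$$k_t\le C(L+\log M)+9(B_t+D_t).$$

*Proof.* Number the frames $(Q_j,h_j,a_j,y_j)$ from the bottom. The sides of the squares shrink by a factor $3/4$ or less at each level. Also $y_j\in\Omega$, since $\varphi(y_j)>0$, and $\sigma(y_j)>\varepsilon$. As $\sigma$ is 1-Lipschitz, there is an integer $j_0\le C(L+\log M)$ such that, for $j\ge j_0$, the function $\varphi$ is subharmonic and at most $L+1$ near $4Q_j$. We may assume $k_t>j_0$.

Put $s_j=\sup_{3Q_j}(\varphi-h_j)^+/a_j$ and $\Gamma_j=\log_M(s_j+K)\ge0$. Lemma 3.3(a) gives $\Gamma_{j_0}\le C(L+\log M)$ and

$$\sup_{4Q_{j+1}}(\varphi-h_{j+1})^+/a_{j+1}\le M^7(s_j+K). \tag{3.6}$$

In particular, $\Gamma_{j+1}\le\Gamma_j+8$.

Suppose that $j\ge j_0$ and that frame $j+1$ is sparse. In its coordinates, $v=(\varphi-h_{j+1})^+$ is subharmonic, and the part of $Q(0,4)$ where it is positive has area at most $128M^{-5}$. For $|z|_\infty\le4-1/M$, the sub-mean inequality on a disc of radius $1/M$ gives

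$$v(z)\le\frac{128M^{-5}}{\pi M^{-2}}\sup_{Q(z,1/M)}v\le e^{-1}\sup_{Q(z,1/M)}v .$$

Applying this $M$ times and using (3.6), we obtain

$$s_{j+1}\le e^{-M}M^7(s_j+K). \tag{3.7}$$

If this frame is also a descent frame that is not calm, then $s_{j+1}>1$. Hence $s_{j+1}+K\le(K+1)s_{j+1}$, and (3.7) yields $\Gamma_{j+1}\le\Gamma_j-1$.

Among the frames $j_0+1,\dots,k_t-1$, at most $B_t+D_t$ are nonsparse or calm. Summing the increments of $\Gamma_j$ proves the lemma. □

It remains to show that failures and exceptional frames are rare.

**Lemma 3.6.** *For every bounded stopping time $t$,*

$$\mathbb E(F_t+B_t+D_t)\le CM^{-1/2}\,\mathbb Et.$$

*Proof.* We charge each event to the step in which it occurs or to an earlier step. It suffices to show that the expected total charge to a step, given the preceding history, is at most $CM^{-1/2}$.

*Nonsparse pairs.* The pair $(Q(0,M^3),0)$ is sparse, because $\varphi$ vanishes outside $\mathbb D$.

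Consider a descent frame created from a good batch. That batch was drawn in a square of area at most $256M^4|4Q|$, and $Z$ contains all its points in $4Q$. Every set (2.1) with $W'\subset4Q$ that misses $Z$ therefore has area at most $256M^{-7}|4Q|$. In particular, the frame is sparse.

Suppose that a witness frame is pushed on it. By (2.2), the set

$$\{z\in4Q':w(z)>w(y')+p(z-y')-\delta|z-y'|^2\}$$

misses $Z$, so its area is at most $M^{-5}|4Q'|$. At the other points of $4Q'$, the inequality $\varphi>h'$ forces $|z-y'|^2<\delta^2M^{-5}$. This disc also has area at most $M^{-5}|4Q'|$. The witness frame is therefore sparse.

A descent frame executes Step 2 at most twice. Thus each nonsparse pair can be charged to a batch that is not good, with at most three pairs per batch. The expected charge is at most $3/M$.

*Failures in Step 1.2.* Each created pair $(Q,h)$ undergoes Step 1 at most once, so failures at nonsparse frames can be charged in the same way. At a sparse frame, the probability of failure is at most $2M^{-5}|4Q|/|Q'|\le C/M$.

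*Failures in Step 2.2.* We charge these to the execution of Step 1.2 that began the descent. Condition on the history just before its anchor $x$ is drawn. All other data of the first frame, including its amplitude $a_0$, are then fixed.

Attach an independent batch, in normalized coordinates, to every nonroot node of an infinite binary tree. The two children of a node supply the batches for the first and second executions of Step 2 there. Starting from the first frame, define a frame at each node by the formulas of Step 2.2, ignoring both the test $w(x)\le0$ and the budget test. Omit a node and its descendants if Step 2.1 would apply or if its batch meets the spectrum, and give omitted nodes amplitude zero. Every frame actually created or proposed in this descent occurs at its own node of this tree.

Apart from the anchor itself, a frame of depth $j$ in the tree depends on $x$ only through the first $j$ nested cells containing $x$. Given these cells and the batches along its path, $x$ is therefore uniform in its square. By (3.2) and Lemma 3.2, each child then has expected amplitude at most $1/16$ of its parent's. Hence $\mathbb Ea_\nu\le16^{-j}a_0$ for a node $\nu$ of depth $j$, and

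$$\mathbb P\big(a_\nu>\sqrt M\,4^{-j}a_0\big)\le M^{-1/2}4^{-j}.$$

There are $2^j$ such nodes. Summing over $j\ge1$ bounds the expected number of failures by $M^{-1/2}$.

*Calm frames.* We charge these to the same step and use the same tree. Whether a node is calm is determined by its square, ceiling and amplitude. If it is calm, then $w-1\in\mathcal S$ by (2.3), so $\int_Q|w|\le C$ by Lemma 3.1. Since $x$ is conditionally uniform in $Q$, Markov's inequality gives

$$\mathbb P\big(\nu\text{ is calm and }w(x)\le-\tfrac12\sqrt M\,4^j\big)\le CM^{-1/2}4^{-j}.$$

By Lemma 3.3(b), every frame actually created satisfies the inequality for $w(x)$. Summation over the tree gives an expected charge of at most $CM^{-1/2}$. □

To include inexact values, call a Borel function $\tilde\sigma$ a *$\tau$-oracle* if $e^{-\tau}\sigma\le\tilde\sigma\le e^\tau\sigma$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every matrix- or operator-valued $T$ satisfying* (A1)–(A2) *and every $0<\varepsilon\le1/2$:*

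(a) *Algorithm* 2.1 *finds an $\varepsilon$-eigenvalue almost surely, after an expected number of at most $C\log(1/\varepsilon)$ evaluations of $\sigma$.*

(b) *If the algorithm uses a $\tau$-oracle with $\tau\le\varepsilon^C$, then with probability at least $2/3$ one of its first $C\log(1/\varepsilon)$ points is an $\varepsilon$-eigenvalue.*

*Proof.* (a) We may assume $\sigma(\lambda_0)>\varepsilon$. Let $t_*$ be the step in which an $\varepsilon$-eigenvalue is first evaluated. For an integer $\ell\ge1$, put $t=\min(t_*,\ell)$. Lemmas 3.4 and 3.5, applied after $t-1$ steps, give

$$t\le C(L+\log M)+90(F_t+B_t+D_t).$$

By Lemma 3.6,

$$\mathbb Et\le C(L+\log M)+CM^{-1/2}\,\mathbb Et .$$

Now fix $M$ so large that the last coefficient is at most $1/2$. Since $L\ge\log2$, we obtain

$$\mathbb E\min(t_*,\ell)\le C_1L \tag{3.8}$$

with an absolute constant $C_1$. Let $\ell\to\infty$ and recall that a step uses at most $N+1$ evaluations.

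(b) Run the algorithm with the function $\tilde\varphi$ obtained from $\tilde\sigma$, which differs from $\varphi$ by at most $\tau$. Define $w$, $s_j$, good batches, sparse frames and calm frames using $\tilde\varphi$. Take $\ell=\lceil3C_1L\rceil$. By Lemma 3.3(a), all amplitudes in the first $\ell$ steps are at least $M^{-7(\ell+1)}$. This is at least $4\tau$ if $C$ is large, so we may add $a\ge4\tau$ to the definition of a calm frame.

Subharmonicity of $\varphi$ was used in two places. For a calm frame, we now have $(\varphi-h)/a-5/4\in\mathcal S$, which again gives $\int_Q|w|\le C$. In Lemma 3.5, apply the growth argument to $(\varphi-h_{j+1}-\tau)^+$, which vanishes wherever $\tilde\varphi\le h_{j+1}$. This adds at most $1/2$ to the right side of (3.7). When $s_{j+1}>1$, inequality (3.7) therefore holds with an extra factor $2$.

Only absolute constants change, and we choose $M$ and $C_1$ to cover both cases. Thus (3.8) holds for this $\ell$, and Markov's inequality proves (b). □

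**Corollary 3.1.** *Let $T(\lambda)=\sum_{j=0}^d\lambda^jA_j$, where $d\ge1$, $\|A_j\|\le1$, and $\|A_d^{-1}\|\le\kappa$ for a known $\kappa\ge1$. An $\varepsilon$-eigenvalue can be found with an expected $O(\log(1/\varepsilon)+d\log(4\kappa))$ evaluations of $\sigma$. In particular, $O(\log(1/\varepsilon))$ evaluations suffice for $\lambda I-A$ whenever $\|A\|\le1$.*

*Proof.* Put $r=4\kappa$. On $|\lambda|=r$ we have $\sigma\ge r^d/\kappa-r^d/(r-1)\ge2$, whereas $\sigma(0)\le1$. Apply Theorem 3.1 to $T(r\lambda)/(d^2r^d)$ on $\mathbb D$, with tolerance $\varepsilon/(d^2r^d)$. □

## 4. Examples and Lower Bounds

In this section $\Omega=\mathbb D$, the function $T$ is matrix-valued of unrestricted size and satisfies (A1), and $\varepsilon$ is sufficiently small. A method sees only oracle values and the bracket, if one is given. It *succeeds* if it evaluates an $\varepsilon$-eigenvalue. Returning an unevaluated point would save at most one evaluation.

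Let $q(\varepsilon,\tau)$ be the least number of evaluations with which a randomized method succeeds with probability at least $2/3$, for every bracketed problem and every $\tau$-oracle. To prove a lower bound, we draw $T$ at random and fix the random choices of the method.

The first two examples use the same pencil. Given $p_1,\dots,p_\nu\in\mathbb D$ and $0<\eta<1$, put $D=\operatorname{diag}(p_j)$ and $c=\nu^{-1/2}(1,\dots,1)^T$. For a vector $b$ with $|b_j|\le\nu^{-1/2}$, define

$$S(\lambda)=\begin{pmatrix}\eta&c^T&0\\0&\lambda I-D&b\\0&0&\eta\end{pmatrix},\qquad f(\lambda)=c^T(\lambda I-D)^{-1}b .$$

Let $E=e_1e_{\nu+2}^T$ and $d(\lambda)=\min_j|\lambda-p_j|$. Block triangular inversion gives

$$\|\eta^2S^{-1}-fE\|\le\eta+2\eta\Big(\frac1\nu\sum_j|\lambda-p_j|^{-2}\Big)^{1/2}+\frac{\eta^2}{d(\lambda)}. \tag{4.1}$$

**Theorem 4.1.** *For every $\tau>0$, we have $q(\varepsilon,\tau)\ge\frac18\log_2(1/\varepsilon)-C$, where $C$ does not depend on $\tau$.*

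*Proof.* We may assume $\tau\le1$. For small $\eta$, put $\gamma=\eta^{1/4}$ and $\nu=\lceil1/\eta\rceil$. Given $r\in[1/4,1/2]$, take $p_j=re^{2\pi ij/\nu}$ and $b_j=-p_j/\sqrt\nu$. Then

$$f(\lambda)=\frac1{1-(\lambda/r)^\nu}.$$

By (4.1), we have $\eta^2\|S^{-1}\|\le C\gamma^3$ for $|\lambda|\ge r+\gamma/2$. For $|\lambda|\le r-\gamma/2$ we have $\eta^2S^{-1}=E+X$, where $X$ is holomorphic and $\|X\|\le C\gamma^3$.

The small term $X$ still carries information about $r$, which we now remove. The largest singular value of $E$ is separated from the others by a gap of one. Hence $X\mapsto\log\|E+X\|$ has bounded first and second derivatives near zero, uniformly in the dimension. By Cauchy's estimates, the derivatives of $\rho(\lambda)=\log\|E+X(\lambda)\|$ of order $k=0,1,2$ are $O(\gamma^{3-k})$ for $|\lambda|\le r-\gamma$.

Choose a smooth cutoff $\chi$ that equals $1$ for $|\lambda|\le r-2\gamma$, vanishes for $|\lambda|\ge r-\gamma$, and has $k$-th derivatives $O(\gamma^{-k})$. The Hessian of $\chi\rho$ is $O(\gamma)$, so $\psi=|\lambda|^2-\chi\rho$ is convex.

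Choose complex affine functions $\ell_1,\dots,\ell_J$ whose real parts are tangent planes of $\psi$ at points of $\overline{\mathbb D}$, and such that

$$\psi-\tau\le\max_i\operatorname{Re}\ell_i\le\psi\quad\text{on }\overline{\mathbb D}.$$

The number $J$ can be taken independent of $r$. Define

$$T=\kappa\bigoplus_{i=1}^Je^{-\ell_i}\big(S\oplus[100\eta^2]\big),$$

where the absolute constant $\kappa>0$ is small enough for (A1). Fix $\eta$ by $\kappa\eta^2=3\varepsilon$. Up to a factor in $[1,e^\tau]$, the function $\sigma$ equals

$$3\varepsilon e^{-|\lambda|^2}\ \text{ for }|\lambda|\le r-2\gamma,\qquad 300\varepsilon e^{-|\lambda|^2}\ \text{ for }|\lambda|\ge r+2\gamma. \tag{4.2}$$

Thus $\lambda_0=0$ and $m=300\varepsilon/e$ form a bracket, and every $\varepsilon$-eigenvalue lies in the annulus $\big||\lambda|-r\big|<2\gamma$. Let the oracle return (4.2) outside this annulus and $\sigma$ inside it.

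Draw $r$ uniformly from at least $1/(20\gamma)$ radii with disjoint annuli. Until the annulus is hit, each evaluation has only two possible answers. The first hit within $q$ evaluations must therefore occur at one of fewer than $2^q$ fixed points. Its probability is at most $20\gamma\,2^q$. Since $\gamma=(3\varepsilon/\kappa)^{1/8}$, the theorem follows. □

**Remark 4.1.** With a countable dense family of tangent planes, the same construction gives operators on $\ell^2$ for which (4.2) is exact. Hence the order in Theorem 3.1(a) is optimal for operator-valued problems even with exact values.

Theorem 3.1(b) uses $O(\log(1/\varepsilon))$ correct digits of each value. The next result shows that this order of accuracy is necessary for a logarithmic count.

**Theorem 4.2.** *For every $\tau>0$, we have $q(\varepsilon,\tau)\le Ce^{8\tau}/\varepsilon$. If $C\sqrt\varepsilon\log(1/\varepsilon)\le\tau\le1$, then $q(\varepsilon,\tau)\ge\tau^2/(C\varepsilon)$, even for linear pencils. In particular, $q(\varepsilon,\tau)=\Theta(1/\varepsilon)$ for fixed $\tau>0$.*

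*Proof. Upper bound.* Start at $z=\lambda_0$. Draw $z'=z+se^{i\theta}$, with $s$ uniform in $[0,2]$ and $\theta$ uniform in $[0,2\pi]$. Move to $z'$ if $z'\in\mathbb D$ and $\tilde\sigma(z')\le e^{-2\tau}\tilde\sigma(z)/2$, and repeat. Every move at least halves $\sigma$. A move is certain if $z'\in\mathbb D$ and $\sigma(z')\le2t$, where $t=e^{-4\tau}\sigma(z)/4$.

Put $\chi=\min\{1,(\sigma/t-1)^+\}$. Apply the Cauchy–Pompeiu formula at $z$ to the Lipschitz function

$$H(\lambda)=\chi(\lambda)\,T(\lambda)^{-1}\frac{1-|z|^2}{1-\bar z\lambda},$$

taken to be zero on the spectrum. The scalar kernel in the boundary integral has the modulus of the Poisson kernel, so that integral has norm at most $1/m\le1/(2\sigma(z))$. Also $\|\bar\partial H\|\le t^{-2}$ almost everywhere, and $\bar\partial H=0$ where $\sigma>2t$. Since $z'$ has density $1/(4\pi|\lambda-z|)$ on $\mathbb D$,

$$\frac1{2\sigma(z)}\le\frac1{\pi t^2}\int_{\mathbb D\cap\{\sigma\le2t\}}\frac{dA(\lambda)}{|\lambda-z|}\le\frac4{t^2}\,\mathbb P(\text{move}).$$

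The expected wait at $z$ is therefore at most $128e^{8\tau}/\sigma(z)$. Until success, the successive values of $\sigma(z)$ exceed $\varepsilon$ and at least halve. The expected total is thus at most $256e^{8\tau}/\varepsilon$, and Markov's inequality gives the upper bound.

*Lower bound.* Divide $P=Q(1/20,1/100)$ into $\nu=\eta^{-2}$ congruent squares, where $1/\eta$ is an integer. Place one point $p_j$ in each, using a common uniformly random offset. Take $b=c$ and $T=S\oplus[\eta^2/2]$.

We have $|f|\le1.1$ on the unit circle and $|f(0)|\ge10$. By (4.1), $\lambda_0=0$ and $m=\eta^2/2$ form a bracket for small $\eta$.

Let $f_0(\lambda)=|P|^{-1}\int_P(\lambda-p)^{-1}dA(p)$. This function is bounded and does not depend on the offset. The $p_j$ form part of a lattice of spacing $\eta/50$. Treat the boundedly many squares within distance $\eta$ of $\lambda$ separately, and use the mean value inequality on the others. This gives

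$$|f-f_0|\le\frac{\eta^2}{d}+C\eta\log\frac1\eta,\qquad \frac1\nu\sum_j|\lambda-p_j|^{-2}\le\frac{\eta^2}{d^2}+C\log\frac1\eta .$$

Now $\sigma=\eta^2/\max(\eta^2\|S^{-1}\|,2)$. With $\sigma_0=\eta^2/\max(|f_0|,2)$, inequality (4.1) yields

$$|\log(\sigma/\sigma_0)|\le2\eta^2/d+C\eta\log(1/\eta).$$

Choose $\eta^2$ of order $\varepsilon$ so that $\sigma_0\ge3\varepsilon$. Wherever $d\ge4\eta^2/\tau$, the last bound is at most $\tau$, and so $\sigma>\varepsilon$. Let the oracle return $\sigma_0$ there and $\sigma$ elsewhere.

For a fixed point $\lambda$, the probability that $d(\lambda)<4\eta^2/\tau$ is at most

$$\nu\pi(4\eta^2/\tau)^2/|P|\le C\varepsilon/\tau^2.$$

The points that the method would choose on receiving the answers $\sigma_0$ do not depend on the offset. Hence $q$ evaluations succeed with probability at most $Cq\varepsilon/\tau^2$. □

Finally, the bracket cannot be omitted.

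**Theorem 4.3.** *If* (A2) *is replaced by the assumption that $T$ has an eigenvalue in $\mathbb D$, then $\Theta(\varepsilon^{-2})$ exact evaluations are necessary and sufficient for success probability $2/3$.*

*Proof.* Since $\sigma$ is 1-Lipschitz, it suffices to evaluate $O(\varepsilon^{-2})$ points of $\mathbb D$ whose $\varepsilon$-discs cover $\mathbb D$.

For the lower bound, take $T(\lambda)=\operatorname{diag}(\lambda-p,2\varepsilon)$, with $p$ uniform in $\mathbb D$. Every evaluation returns $2\varepsilon$ until a point within $2\varepsilon$ of $p$ is chosen. Thus $q$ evaluations succeed with probability at most $4q\varepsilon^2$. □

## 5. Conclusion

Under (A1)–(A2), equation (1.2) can be solved to backward error $\varepsilon$ with an expected $O(\log(1/\varepsilon))$ evaluations, whatever the dimension and the spectral structure of $T$. No initial approximation close to an eigenvalue is required. In the worst case this order is optimal, and it is lost if either the bracket or the high accuracy of the values is given up.

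The method finds one $\varepsilon$-eigenvalue and does not control which one. The lower bounds concern methods that see only values of $\sigma$, so they do not apply to methods that also use singular vectors or linear solves. Whether the logarithmic bound can be attained with a constant of practical size remains open.
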